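# A Short Convergence Proof for the Asynchronous Stochastic Block Projection Algorithm for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Yin and Wang on the asynchronous distributed randomized block Kaczmarz algorithm. For a consistent linear system of any rank, with bounded delays and jointly strongly connected communication, all agents converge almost surely to a common solution at an exponential rate. The proof follows a single number: the radius of the smallest ball that is centered at a solution and contains the recent estimates. One identity, applied along chains of updates, shows that this radius contracts whenever one particular row is sampled. No matrix products, subspace decomposition, consensus theorem or compactness argument is needed, and the rate is explicit. For inconsistent systems, the error bound of Yin and Wang follows for the augmented iteration. Examples show that it does not extend to their reduced iteration.

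## 1. Introduction

Many distributed computations require a network of $N$ agents to solve a linear system $Ax=b$ of which each agent holds only some rows. In projection methods, an agent averages its estimate with those of its neighbors and projects the average onto the solutions of its own equations. Yin and Wang [1] study a version in which agents run on separate clocks, messages are delayed, and each projection uses a random block of rows. Their main theorem [1, Theorem 2] asserts almost sure exponential convergence to a solution.

The established way to prove such a result is through products of matrices. Mou, Liu and Morse [2] expand these products into polynomials in the projections and find routes through all agents that force contraction in a mixed norm. Liu, Mou and Morse [3] add delays by enlarging the graph. Yi et al. [4] treat random rows for undirected networks and systems with a unique solution. The proof in [1] combines these tools with six quoted graph lemmas, an event on which all rows are sampled, and a separate consensus theorem for the null space of $A$.

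Other arguments are closer to ours, but they cover less. Nedić and Liu [5], building on [6], obtain an exponential rate for synchronous projected consensus. Their Lyapunov function requires an absolute probability sequence bounded away from zero and a rooted graph at every step. Fullmer and Morse [7] show that long compositions of synchronous updates are paracontractions in a maximum norm. They then invoke a convergence theorem for paracontractions, which gives no rate. Proskurnikov, Calafiore and Cao [8] derive asymptotic convergence from a general theory of averaging inequalities that allows delays.

This paper proves the theorem of [1] directly, using two elementary lemmas and one contraction estimate. There are three simplifications.

Firstly, the error is measured by a ball whose center may move within the solution set. Disagreement and infeasibility are then handled together, and the rank of $A$ plays no role.

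Secondly, we ask how close a late estimate can be to the boundary of this ball. If it is close, all its ancestors are close to it, and so they fit in a much smaller ball. Any chain of updates serves for this purpose, so no route through all agents has to be built.

Thirdly, only the row farthest from one fixed estimate has to be sampled. No event covering all rows is needed.

Several ingredients are classical. Taking a maximum over a delay window and following the spread of influence are standard for consensus [9]. Combining an averaging identity with the projection inequality, and summing along a path, comes from [5, 6]. The strict decrease of the largest distance to a solution is the idea of [7]. Deriving a linear rate from monotone distances and an error bound is standard for projection methods [10]. What we add is the moving ball and its contraction estimate (Proposition 1), which to our knowledge are new for this algorithm.

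Throughout, $A\in\mathbb R^{m\times n}$ has rows $\alpha_h^T$, the vector $b$ has entries $\beta_h$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a set $J$ of rows, $A_J$ and $b_J$ are the corresponding blocks. We write $\mathrm{Row}(A)$ for the row space, $A^\dagger$ for the pseudoinverse, and $\kappa=\|A\|_F\|A^\dagger\|$ for the scaled condition number [11].

Section 2 describes the algorithm, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Algorithm

The rows are partitioned among the agents $\mathcal N=\{1,\dots,N\}$. Agent $i$ completes its $k$-th iteration at time $t_{i,k}$, and its estimate $x_i(t)$ is constant between iterations. Before $t_{i,1}$ it equals an arbitrary initial estimate.

### 2.1. The Consistent Case

Let $H_h=\{x:\alpha_h^Tx=\beta_h\}$, and suppose that the solution set $S=\bigcap_hH_h$ is nonempty. The orthogonal projection onto $\bigcap_{h\in J}H_h$ is
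$$\Pi_J(w)=w+A_J^\dagger(b_J-A_Jw),$$
and $\Pi_\emptyset$ is the identity. Agent $i$ draws a block $J_{i,k}$ of its rows and computes
$$
x_i(t_{i,k+1})=\Pi_{J_{i,k}}\Bigg(\frac1{|\mathcal N_i(t_{i,k})|}\sum_{j\in\mathcal N_i(t_{i,k})}x_j\big(t_{i,k}-\delta_{j,i}(t_{i,k})\big)\Bigg).\tag{1}
$$
The neighbor set $\mathcal N_i(t_{i,k})$ contains $i$, and $\delta_{i,i}=0$. This is iteration (3) of [1], with the normalization shown in its equation (4).

### 2.2. The Inconsistent Case

For arbitrary $b$ and $\lambda>0$, the system $Ax+\lambda y=b$ is consistent. The *augmented iteration* [1, (7)] is (1) applied to this system, with state $(x_i,y_i)\in\mathbb R^{n+m}$.

The *reduced iteration* [1, (8)] averages only the $x$-parts and keeps the $y$-parts private. With $w$ the average of the $x$-parts and $J$ the drawn block, it reads
$$
\begin{gathered}
\eta=(A_JA_J^T+\lambda^2I)^{-1}(b_J-A_Jw-\lambda y_{i,J}),\\
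x_i\leftarrow w+A_J^T\eta,\qquad y_{i,J}\leftarrow y_{i,J}+\lambda\eta .
\end{gathered}\tag{2}
$$
The two iterations are treated as equivalent in [1]. Section 4 shows that they are not.

### 2.3. The Communication and Sampling Strategy

The timing assumption is that of [1].

**Assumption 1.** There are constants $T,\overline T>0$ and $\delta\ge0$ such that $T\le t_{i,k+1}-t_{i,k}\le\overline T$ and all delays lie in $[0,\delta]$.

List the points of $\mathcal T=\{t_{i,k}:i\in\mathcal N,\ k\ge1\}$ in increasing order as $\tau_s$, numbered so that $\tau_0=\max_it_{i,1}$. We call $s$ a *step* and write $x_i^s=x_i(\tau_s)$. For indices preceding the first point of $\mathcal T$, let $x_i^s$ be the initial estimate. A block is *used at step $s$* if its iteration is completed at $\tau_s$.

Fix an integer
$$d\ge N\big(\lfloor(\overline T+\delta)/T\rfloor+1\big).$$
Any time interval of length $\overline T+\delta$ contains at most $d$ points of $\mathcal T$. In particular, for each $s\ge0$, every agent completes an iteration at one of the steps $s+1,\dots,s+d$.

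**Assumption 2.** There are $p>0$ and a filtration $(\mathcal F_s)_{s\ge0}$ such that the estimates and the blocks used up to step $s$ are $\mathcal F_s$-measurable, and for every row $h$ and every $s\ge0$,
$$\mathbb P\big(\text{row $h$ is used at one of the steps }s+1,\dots,s+d\ \big|\ \mathcal F_s\big)\ge p .$$

This covers the sampling used in the proof in [1]. There, blocks are drawn independently of each other and of the communication, and each row has probability bounded below of being drawn. In that setting, let $\mathcal F_s$ be generated by the initial estimates, the whole communication schedule, and the blocks used up to step $s$. Assumption 2 also allows communication to depend on past estimates.

## 3. Main Results

### 3.1. Communication Graph

The directed graph $\mathcal G(\tau_s)$ on $\mathcal N$ has all self-loops. It also has the edge $(j,i)$ whenever $\tau_s=t_{i,k}$ for some $k$ and $j\in\mathcal N_i(t_{i,k})$. Graphs are composed by multiplying their adjacency matrices.

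### 3.2. Persistent Communication Events

Let $\mathcal C(l)$ be the event that every composition of $l$ or more consecutive graphs is strongly connected, and put
$$\mathcal C(\infty)=\Big(\bigcup_{l\ge1}\mathcal C(l)\Big)^c .$$
This is the meaning that $\mathcal C(\infty)$ has in the proof in [1]. The formula displayed for it there describes a smaller event and cannot be taken literally (Example 1).

### 3.3. Convergence Results

Define the set of recent estimates and its radius by
$$
X_s=\{x_i^r: i\in\mathcal N,\ s-d<r\le s\},\qquad R_s=\min_{z\in S}\ \max_{x\in X_s}\|x-z\| .
$$
For $l\ge1$, put
$$
L=N(l+2d),\qquad K=4(1+\kappa)^2L^2N^L,\qquad \mu=1-\frac p{K+1}.
$$

**Theorem 1.** *Let $Ax=b$ be consistent, let Assumptions 1 and 2 hold, and suppose that $\mathbb P(\mathcal C(\infty))=0$. Then, almost surely, all estimates in (1) converge at an exponential rate to a common solution $x^\infty$. More precisely, for every $l$, the error $E_s=\max_i\|x_i^s-x^\infty\|^2$ satisfies:*

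*(a) for each $\nu\in(\mu,1)$, $E_s=O(\nu^{s/L})$ almost surely on $\mathcal C(l)$;*

*(b) $\mathbb E\big[E_s\mathbf 1_{\mathcal C(l)}\mid\mathcal F_0\big]\le4\mu^{\lfloor s/L\rfloor}R_0^2$ for all $s\ge0$.*

*If the initial estimates lie in $\mathrm{Row}(A)$, then $x^\infty=A^\dagger b$.*

The first assertion is [1, Theorem 2]. As in the proof given there, the rate depends on $l$. Since $\tau_{s+1}-\tau_s\le\overline T$ for $s\ge0$, the convergence is also exponential in physical time.

**Theorem 2.** *Let $A\ne0$ and $b$ be arbitrary, let Assumptions 1 and 2 hold, and suppose that $\mathbb P(\mathcal C(\infty))=0$. Start the augmented iteration at zero. Then, almost surely, all $x$-parts converge at an exponential rate to $\tilde x=(A^TA+\lambda^2I)^{-1}A^Tb$. Moreover,*
$$
\|x^*-\tilde x\|\le\frac{\|x^*\|}{(\sigma_{\min}/\lambda)^2+1},\tag{3}
$$
*where $x^*=A^\dagger b$ and $\sigma_{\min}$ is the smallest nonzero singular value of $A$.*

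## 4. Examples

These examples explain the form of the statements above and are not used in the proofs. In each, the agents are synchronous, start at zero, have no delays, and use all their rows $A_i$ at every iteration.

**Example 1 (the event $\mathcal C(\infty)$).** Read literally, [1, (12)] says that no composition is ever strongly connected. Excluding only that event is not enough. Let $A=I_2$ and $b=(1,1)^T$, with one row per agent. Let the agents exchange estimates at $\tau_0$ and never again. Then $\mathcal G(\tau_0)$ is strongly connected, but the estimates stop at $(1,\frac12)^T$ and $(\frac12,1)^T$.

**Example 2 (the bound (3) fails for the reduced iteration).** Theorem 3 of [1] asserts convergence and (3) for iteration (2). Take $A=(1,1)^T$, $b=(0,2)^T$, $\lambda=1$, and two agents that always communicate. After $k\ge1$ iterations of (2), their estimates are $\frac12-2^{-k}$ and $\frac12+2^{-k}$. Since $x^*=1$, the limiting error is $\frac12$, whereas (3) would give $\frac13$.

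**Example 3 (the reduced iteration can diverge).** After its first iteration of (2), agent $i$ satisfies $A_ix_i+\lambda y_i=b_i$. From then on, (2) reads
$$x_i\leftarrow x_i+Q_i(w-x_i),\qquad Q_i=\lambda^2(A_i^TA_i+\lambda^2I)^{-1}.$$
Let $N=3$ and $n=2$, and let $P_1,P_2$ be the orthogonal projections onto the lines spanned by $(1,0)^T$ and $(1,1)^T$. For small $\varepsilon>0$, choose invertible $2\times2$ blocks $A_i$ with
$$Q_1=\tfrac12P_1+\varepsilon I,\qquad Q_2=\tfrac12P_2+\varepsilon I,\qquad Q_3=\varepsilon I.$$

If $(j,i)$ is the only non-loop edge for $k$ steps, then only $x_i$ changes, and it becomes $x_j+(I-Q_i/2)^k(x_i-x_j)$. As $\varepsilon\to0$, this map has the following limits:

- the *copy* $x_i\leftarrow x_j$, if $k=\lceil\varepsilon^{-2}\rceil$;
- the *partial copy* $x_i\leftarrow x_i+P_i(x_j-x_i)$, if $i\le2$ and $k=\lceil\varepsilon^{-1/2}\rceil$;
- the identity, if $i=3$ and $k=1$.

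Let agent 2 partially copy agent 3, then agent 1 partially copy agent 2, then agent 2 copy agent 1. In the limit, this sends $(v,v,0)$ to $(Mv,Mv,0)$, where $M=I-P_1P_2$. Repeat with agents 1 and 2 exchanged, and finish with one step along the edge $(1,3)$.

Repeating this schedule periodically gives $\mathcal C(l)$ for some $l$. The limiting period map sends $(v,v,0)$ to $(M^TMv,M^TMv,0)$, so it has the eigenvalue $\|M\|^2\ge\frac54$. For small $\varepsilon$, the true period map therefore has spectral radius greater than one. The first iterates are an invertible linear function of $b$, so the estimates are unbounded for almost every $b$.

## 5. Conclusion

The convergence theorem of [1] follows from one geometric fact: a ball centered at a solution and containing the recent estimates can repeatedly be replaced by a smaller one. Delays, rank deficiency and random blocks need no separate theory. The constants are explicit, but we have not tried to make them sharp. For inconsistent systems, the guarantee holds when the auxiliary variables are averaged together with the estimates.

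## Appendix: Proof of Theorems

The proof of Theorem 1 has three parts. Lemma 1 shows that $R_s$ never increases. Lemma 2 shows that every early estimate is an ancestor of every sufficiently late one. Proposition 1 combines them to contract $R_s$. No outside result is used.

### A.1. State-Space Formulation

Regard each estimate $x_i^s$ as labeled by its agent $i$ and its step $s$. For $s\ge1$, the *parents* of $x_i^s$ are defined as follows.

If agent $i$ completes an iteration at $\tau_s$, its parents are the estimates averaged in (1). Its own previous estimate is labeled $x_i^{s-1}$. Any other value $x_j(t)$ is labeled $x_j^r$, where $\tau_{r+1}$ is the first point of $\mathcal T$ after $t$. The points $\tau_{r+1},\dots,\tau_s$ lie in $[\tau_s-\overline T-\delta,\tau_s]$, so $1\le s-r\le d$.

Otherwise, the only parent is $x_i^{s-1}$, and the block is empty. In both cases:

**(P1)** $x_i^s$ is the image under some $\Pi_J$ of the mean of its parents. There are at most $N$ parents, they belong to steps $s-d,\dots,s-1$, and $x_i^{s-1}$ is one of them.

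A non-loop edge $(j,i)$ of $\mathcal G(\tau_s)$ means that agent $i$ reads an estimate of agent $j$ from a step $r\le s$, and completes that iteration at a step $r'>s$. Since $r'-r\le d$, we obtain:

**(P2)** If $s\ge0$ and $(j,i)$ is a non-loop edge of $\mathcal G(\tau_s)$, then $x_j^r$ is a parent of $x_i^{r'}$ for some $r>s-d$ and $r'\le s+d$.

An *ancestor* of an estimate is any estimate reached from it by passing to a parent zero or more times.

### A.2. Contraction Conditions

**Lemma 1.** *Let $w$ be the mean of $u_1,\dots,u_q$, let $v=\Pi_J(w)$, and let $z\in S$. Then*
$$
\|v-z\|^2=\frac1q\sum_{j=1}^q\big(\|u_j-z\|^2-\|u_j-v\|^2\big).
$$

*Proof.* Expand $\|u_j-z\|^2=\|(u_j-v)+(v-z)\|^2$ and average over $j$. The cross terms average to $2\langle w-v,v-z\rangle$. This is zero, because $v$ is the orthogonal projection of $w$ onto an affine space containing $z$. ∎

By Lemma 1, (P1) and induction, *a ball that is centered in $S$ and contains $X_s$ contains all later estimates.* In particular, $R_s$ is nonincreasing for $s\ge0$.

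We also use the identities $\operatorname{dist}(x,S)=\|A^\dagger(Ax-b)\|$ and $|\alpha_h^Tx-\beta_h|=\|\alpha_h\|\operatorname{dist}(x,H_h)$. Together they give
$$
\operatorname{dist}(x,S)\le\kappa\max_h\operatorname{dist}(x,H_h).\tag{4}
$$

### A.3. Graph-Theoretic Foundations

**Lemma 2.** *On $\mathcal C(l)$, every estimate of step $s\ge0$ is an ancestor of every estimate of step $s'\ge s+(N-1)(l+2d)$.*

*Proof.* Fix an estimate $u$ of step $s$. For $r\ge s$, let $V_r$ be the set of agents $i$ such that $u$ is an ancestor of $x_i^r$. These sets are nonempty and, by (P1), nondecreasing in $r$.

Suppose that $V_r\ne\mathcal N$. One of the graphs $\mathcal G(\tau_{r+d}),\dots,\mathcal G(\tau_{r+d+l-1})$ has an edge $(j,i)$ with $j\in V_r$ and $i\notin V_r$, since otherwise their composition would have no such edge. By (P2), $i\in V_{r+l+2d}$. Thus the set gains an agent every $l+2d$ steps until it equals $\mathcal N$. ∎

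### A.4. Theorem Proof

**Proposition 1.** *Suppose that $\mathcal C(l)$ occurs. Let $s\ge0$, and let $h$ maximize $\operatorname{dist}(x_1^s,H_h)$. If row $h$ is used at one of the steps $s+1,\dots,s+d$, then*
$$R_{s+L}^2\le\frac K{K+1}\,R_s^2 .$$

*Proof.* Let $z\in S$ attain the minimum defining $R_s$, and put $f(x)=R_s^2-\|x-z\|^2$. Then $f\ge0$ on $X_s$ and on all later estimates. For an estimate $v$ after step $s$, Lemma 1 says that $f(v)$ is the mean of $f(u)+\|u-v\|^2$ over the parents $u$ of $v$. There are at most $N$ terms and all are nonnegative, so every parent satisfies
$$
f(u)+\|u-v\|^2\le Nf(v).\tag{5}
$$

Let $v_0$ be a point of $X_{s+L}$ farthest from $z$. Then $\|v_0-z\|\ge R_{s+L}$, so
$$
f(v_0)\le R_s^2-R_{s+L}^2.\tag{6}
$$

Let $u$ be any estimate of the steps $s,\dots,s+d$. The step of $v_0$ exceeds $s+L-d$, which is at least $s+d+(N-1)(l+2d)$. By Lemma 2, there is a chain $v_0,v_1,\dots,v_c=u$ in which each term is a parent of the preceding one, and $c\le L$. By (5) and induction,
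$$f(v_a)+\|v_a-v_{a-1}\|^2\le N^af(v_0)\qquad(1\le a\le c).$$
Adding the lengths of the links gives
$$
\|u-v_0\|\le\rho:=LN^{L/2}\sqrt{f(v_0)} .
$$

Hence all estimates of the steps $s,\dots,s+d$ are within $2\rho$ of $x_1^s$. One of them lies on $H_h$, because row $h$ is used. By the choice of $h$ and (4), some solution $z'$ is within $2\kappa\rho$ of $x_1^s$. The ball of radius $2(1+\kappa)\rho$ about $z'$ then contains $X_{s+d}$. With (6), this yields
$$
R_{s+L}^2\le R_{s+d}^2\le4(1+\kappa)^2\rho^2=Kf(v_0)\le K\big(R_s^2-R_{s+L}^2\big).
$$
Rearranging proves the claim. ∎

*Proof of Theorem 1.* Fix $l$. Let $h_k$ be the first row maximizing $\operatorname{dist}(x_1^{kL},H_h)$, and let $B_k$ be the event that $h_k$ is used at one of the steps $kL+1,\dots,kL+d$. Then $B_k\in\mathcal F_{(k+1)L}$. Since $h_k$ is $\mathcal F_{kL}$-measurable, Assumption 2 gives $\mathbb P(B_k\mid\mathcal F_{kL})\ge p$. Put
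$$
Z_k=\prod_{a=0}^{k-1}\Big(1-\frac{\mathbf 1_{B_a}}{K+1}\Big).
$$
Successive conditioning gives $\mathbb E[Z_k\mid\mathcal F_0]\le\mu^k$. For $\nu\in(\mu,1)$, the sum $\sum_k\nu^{-k}Z_k$ therefore has finite expectation, so $Z_k=O(\nu^k)$ almost surely.

On $\mathcal C(l)$, Proposition 1 and the monotonicity of $R_s$ give
$$R_s^2\le Z_{\lfloor s/L\rfloor}R_0^2,$$
so $R_s\to0$ almost surely on this event. All estimates from step $s$ on lie in one ball of radius $R_s$ centered in $S$. They consequently converge to a common point $x^\infty$ of the closed set $S$, and $E_s\le4R_s^2$. This proves (a) and (b). The countably many events $\mathcal C(l)$ have a union of probability one, which proves the first assertion.

Finally, $\Pi_J(w)-w\in\mathrm{Row}(A)$. Estimates that start in $\mathrm{Row}(A)$ therefore stay there, and the only solution in that space is $A^\dagger b$. ∎

### A.5. Proof of Theorem 2

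The matrix $(A\ \ \lambda I)$ has full row rank, so the augmented system is consistent. By Theorem 1, the augmented iteration converges almost surely, at an exponential rate, to the minimum-norm solution. The $x$-part of that solution is $A^T(AA^T+\lambda^2I)^{-1}b=\tilde x$. Since $A^Tb=A^TAx^*$,
$$x^*-\tilde x=\lambda^2(A^TA+\lambda^2I)^{-1}x^* .$$
The vector $x^*$ lies in $\mathrm{Row}(A)$, on which the eigenvalues of $A^TA$ are at least $\sigma_{\min}^2$. This gives (3). ∎
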